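# Double Oracle Is EXP-Complete, Even with Noisy Payoffs and Inexact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of double oracle (DO), the algorithm behind population-based training in zero-sum games. We prove that predicting which equilibrium DO returns is EXP-complete. This holds in fully observable stochastic games that last two steps, and in extensive-form games, although both classes can be solved in polynomial time. The proof uses the population as an exponentially large memory: the equilibrium of the restricted game retrieves a policy stored exponentially many iterations earlier, and the next best response reads it. The construction tolerates arbitrary inverse-polynomial errors in the payoffs, the restricted equilibria and the best responses. It follows that the smoothed complexity of DO is exponential, even at constant accuracy and in games with a pure equilibrium. This also settles the question of Zhang and Sandholm (2024) on fully observable games with non-adversarial best responses, and shows that their α-double oracle has no polynomial bound.

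## 1 Introduction

Double oracle (McMahan, Gordon and Blum 2003) reduces solving a zero-sum game to a sequence of single-agent problems. It keeps a population of policies for each player, solves the game restricted to these populations, and adds a best response to each side of the solution. With reinforcement learning as the best-response oracle, it becomes the policy-space response oracles method (Lanctot et al. 2017). In practice few iterations are usually needed, which is often attributed to equilibria of small support (Dinh et al. 2022).

Zhang and Sandholm (2024) proved the first exponential lower bounds for DO. In the zero-sum classes that are solvable in polynomial time, however, their examples need either adversarial tie-breaking or exponentially high accuracy. They asked whether DO can be exponential in a fully observable stochastic game when best responses are not adversarial. They also asked whether admitting only responses that gain at least $\alpha$ gives a polynomial bound. More broadly, practical oracles are inexact and payoffs are estimated, so one might hope that noise destroys all bad examples, as it does for the shadow-vertex simplex method (Spielman and Teng 2004).

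A second question concerns memory. The simplex method and policy iteration store one candidate solution, so their outputs can be computed in polynomial space. DO stores every policy it has found. If old policies were inessential, a sufficiently clever implementation could discard them and still return the same answer.

In this paper, one construction answers all of these questions. We make three contributions.

- **Complexity.** Predicting the output of DO is EXP-complete (Theorem 2). Unconditionally, no polynomial-time algorithm reproduces this output. No polynomial-space algorithm does so unless PSPACE = EXP.
- **Robustness.** The simulation behind this result survives inexact oracles, Gaussian noise on the rewards and uniformly random initial policies (Theorems 1 and 3).
- **Iteration complexity.** There are fully observable two-step games of size $\mathrm{poly}(n)$, with a pure equilibrium, on which DO and $\alpha$-DO need more than $2^n$ iterations to reach constant accuracy. The bound holds after perturbation and under every tie-breaking rule (Corollary 4).

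## 2 Related Work

| Result | Zero-sum game | Oracle choices | Accuracy | Conclusion |
|---|---|---|---|---|
| ZS, Theorem 3.1 | fully observable | any | $2^{-\Theta(n)}$ | $2^{\Omega(n)}$ iterations |
| ZS, Theorem 3.2 | partially observable, not a tree | any | constant | $2^{\Omega(n)}$ iterations |
| ZS, Theorem 3.3 | fully observable | adversarial | constant | $2^{\Omega(n)}$ iterations |
| ZS, Theorem 3.5 | fully observable tree | adversarial | $\Theta(1/n)$ | $2^{\Omega(n)}$ iterations |
| This paper | fully observable with two steps, or partially observable tree | any, even inexact | constant | EXP-complete; $2^n$ iterations under noise |

*Table 1: Comparison with Zhang and Sandholm (2024), abbreviated ZS. Their games have size $O(n)$ and ours have size $\mathrm{poly}(n)$.*

The closest work is that of Zhang and Sandholm (2024), summarised in Table 1. From their bigger-number game we take the idea of a long chain in which each policy is the best response to the previous one. We realise such a chain in two steps with inverse-polynomial margins, and add a mechanism that reads old members of the chain.

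Several variants of DO aim to avoid slow convergence. Sequence-form and extensive-form DO expand the restricted game by actions instead of whole policies, and have polynomial iteration bounds (Bošanský et al. 2014; McAleer et al. 2021). Other variants use exploitability in the full game (McAleer et al. 2022; Zhang et al. 2026). Our results do not apply to these algorithms. A recent preprint (arXiv:2612.39194) uses interior meta-solvers to escape the tree-form example of Zhang and Sandholm. Our results cover every meta-solver that returns a restricted equilibrium to a sufficient inverse-polynomial accuracy.

Predicting the output of an algorithm is PSPACE-complete for Lemke–Howson (Goldberg, Papadimitriou and Savani 2013) and for certain simplex rules (Adler, Papadimitriou and Rubinstein 2014; Fearnley and Savani 2015). Online gradient descent can simulate polynomial-space computation (Chatziafratis, Roughgarden and Wang 2019), and continuous-time replicator dynamics in general games can simulate Turing machines (Andrade, Frongillo and Piliouras 2023). Christ and Yannakakis (2023) proved smoothed lower bounds for policy iteration. We know of no earlier completeness result or smoothed lower bound for DO.

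Our construction uses three classical tools: fingerprints modulo primes (Karp and Rabin 1987), approximate arithmetic from Chinese remainders (Davida and Litow 1991), and the quadratic scoring rule (Brier 1950). Comparing numbers by fingerprinting them at several scales is familiar from communication complexity (Nisan 1993).

## 3 Problem Formulation & Preliminaries

A *two-step game* has finitely many first-step, second-step and terminal states. Chance draws a first-step state. At each nonterminal state, both players observe the state and act simultaneously. The next state is drawn from a distribution that depends on the state and both actions. First-step states lead to second-step or terminal states, and second-step states lead to terminal states. Each second-step state can be reached from only one first-step state.

A terminal state carries a reward for player 1, paid by player 2. We use rewards in $[-2,2]$; halving gives the usual normalisation. A *policy* assigns an action to every nonterminal state. Since the current state determines the earlier ones, this includes all deterministic policies that depend on the state history. These games are fully observable stochastic games in the sense of Zhang and Sandholm (2024).

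A two-step game can be *unrolled* into a tree of polynomial size. We copy each state for every history that reaches it, and let the players observe only the original state. The result is an extensive-form game with the same policies and payoffs. Letting players also condition on their own first action only creates duplicates of policies.

Write $u(x,y)$ for the expected reward under policies $x,y$, extended bilinearly to mixtures. The game is *symmetric* if the players have the same policies and $u(x,y)=-u(y,x)$. The Nash gap of mixtures $\mu,\nu$ is
$$\mathrm{Gap}(\mu,\nu)=\max_x u(x,\nu)-\min_y u(\mu,y).$$

> **Algorithm 1: Double oracle with tolerance $\delta$**
>
> **Input:** policies $x_0,y_0$. For $t=0,1,2,\dots$:
> 1. Let $X_t=\{x_0,\dots,x_t\}$ and $Y_t=\{y_0,\dots,y_t\}$.
> 2. Choose mixtures $\mu_t$ on $X_t$ and $\nu_t$ on $Y_t$ with $\max_{x\in X_t}u(x,\nu_t)-\min_{y\in Y_t}u(\mu_t,y)\le\delta$.
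> 3. Choose policies with $u(x_{t+1},\nu_t)\ge\max_xu(x,\nu_t)-\delta$ and $u(\mu_t,y_{t+1})\le\min_yu(\mu_t,y)+\delta$.

A *$\delta$-run* is any sequence of choices allowed by Algorithm 1, and an *exact run* is a $0$-run. With target accuracy $\epsilon$, DO returns the first pair $(\mu_t,\nu_t)$ whose gap is at most $\epsilon$. The variant $\alpha$-DO adds a response only if it improves its player's payoff at $(\mu_t,\nu_t)$ by at least $\alpha$. Identifying duplicate policies maps $\delta$-runs to $\delta$-runs and preserves gaps.

We reduce from the following problem.

**Definition 1 (Delay instance).** An instance $I$ consists of:

- an integer $n\ge10$ in unary, and a delay $D$ in binary with $3\le D\le2^n$;
- an alphabet $\Sigma$ containing symbols $\sqcup$ and $\#$, and a table $F:\Sigma^2\to\Sigma$ with $F(\#,\#)=\sqcup$;
- disjoint sets of halting symbols $\Sigma_0,\Sigma_1\subseteq\Sigma\setminus\{\sqcup\}$.

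It defines the sequence
$$c_t=\sqcup\quad(t\le0),\qquad c_t=F(c_{t-1},c_{t-D})\quad(t\ge1).$$
We are promised that the first halting symbol occurs at a time $T\le2^n$. The *answer* is the bit $o$ with $c_T\in\Sigma_o$.

The next lemma is the standard simulation of a tape by a queue.

**Lemma 1.** *Every language in EXP reduces in polynomial time to deciding whether a delay instance has answer 1.*

(Proof in Appendix A.1.)

## 4 Encoding a Computation in a Two-Step Game

We want DO to generate policies $z_0,z_1,\dots$, where $z_t$ stores $c_t$. The policy $z_t$ should beat every earlier policy except $z_{t-D}$. This one defeat will bring old policies back into the restricted equilibrium.

The first obstacle is to compare exponentially large times using polynomially many actions. We represent time by small clocks, and compare sums of their readings. Put $m=2n$ and $[R]=\{1,\dots,R\}$.

**Lemma 2.** *In time $\mathrm{poly}(n)$ one can construct an index set $J$, an integer $R\le\mathrm{poly}(n)$ and, for every $j\in J$:*

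- *moduli $3\le\ell_{j,i}\le\mathrm{poly}(n)$ and functions $\varphi_{j,i}:\mathbb Z_{\ell_{j,i}}\to[R/m]$, for $i\in[m]$;*
- *an antisymmetric rational function $K_j:[R]^2\to[-n,n]$.*

*The sums $S_j(t)=\sum_{i=1}^m\varphi_{j,i}(t\bmod\ell_{j,i})$ satisfy*
$$\frac1{|J|}\sum_{j\in J}K_j\big(S_j(t),S_j(s)\big)\in[0.98,\,1.02]\qquad\text{for all }0\le s<t\le2^n.$$

(Proof in Appendix A.2.)

**Parameters.** Fix a delay instance $I$ and set
$$\lambda=\frac1{100},\qquad\gamma=\frac1{2000\,nR^2},\qquad Q=\frac{600n}{\gamma},\qquad g=|J|Q,\qquad\delta=\frac{\gamma^3}{g}.$$
From now on $\delta$ denotes this inverse-polynomial number. Let $\mathcal Q$ consist of the $Q$ smallest primes that do not divide $2(D-1)D(D+1)(D+2)(2D+1)$. Only $O(n)$ primes are excluded, so all members of $\mathcal Q$ are at most $\mathrm{poly}(n)$. For every $q\in\mathcal Q$,
$$1,\ -1,\ D,\ -D,\ D+1\quad\text{are distinct modulo }q.\tag{1}$$

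**States and actions.** The game $\mathcal G(I)$ has one *module* for each $(j,q)\in J\times\mathcal Q$, and chance selects one uniformly. A module has a first-step state, its *head*, and $m$ second-step states, its *clocks*.

At clock $i$, a player chooses $x_i\in\mathbb Z_{\ell_{j,i}}$. At the head, a player chooses $\mathsf{stop}_0$, $\mathsf{stop}_1$, or a *working* action
$$(\tau,a,b,b')\in\mathbb Z_q\times[R]\times\Sigma\times\Sigma.$$
The tag $\tau$ records time modulo $q$, and $a$ reports the sum of the clock readings. The registers $b,b'$ hold the two arguments of $F$.

A *plan* $x$ is a choice of actions at the $m+1$ states of a module, so a policy is one plan per module. A working plan has *content* $c(x)=F(b(x),b'(x))$.

**Payoffs.** For working plans $x,y$ in module $(j,q)$, let $\Delta=\tau(x)-\tau(y)\in\mathbb Z_q$ and define
$$C(x,y)=\frac1R\sum_{i=1}^m\Big(\mathbf 1[x_i=y_i+1]\,\varphi_{j,i}(x_i)-\mathbf 1[y_i=x_i+1]\,\varphi_{j,i}(y_i)\Big),$$
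$$A(x,y)=\begin{cases}1+\lambda\Big(\dfrac{a(x)}RC(x,y)-\dfrac{a(x)^2}{2R^2}-\mathbf 1[b(x)\ne c(y)]-\dfrac\gamma5\mathbf 1[b'(x)\ne\sqcup]\Big),&\Delta=1,\\[2mm]-\dfrac32\gamma-\lambda\,\mathbf 1[b'(x)\ne c(y)],&\Delta=D,\\[2mm]0,&\text{otherwise.}\end{cases}$$
The payoff of the module is
$$v(x,y)=A(x,y)-A(y,x)+\gamma K_j\big(a(x),a(y)\big).\tag{2}$$
Against a working plan $y$, the action $\mathsf{stop}_e$ earns $2$ if $c(y)\in\Sigma_e$ and earns $1/2$ otherwise. The working plan earns the negative of this. Two stopping plans earn $0$. The payoff $u$ is the average of $v$ over the $g$ modules, so the game is symmetric.

We have $|C|\le1$ and $n\gamma\le1/2000$. Hence
$$A(x,y)\in[0.97,1.01]\ \text{ if }\Delta=1,\qquad A(x,y)\in[-0.02,0]\ \text{ otherwise}.\tag{3}$$
By (1), at most one of $A(x,y)$ and $A(y,x)$ is nonzero. In particular $|v|\le2$ for all plans.

**Transitions.** These payoffs arise from a two-step game. Let $\pi=\lambda a(x)/R$ if $\Delta=1$, let $\pi=\lambda a(y)/R$ if $\Delta=-1$, and let $\pi=0$ in all other cases, including when a player stops. Since $C$ is antisymmetric, $v=v_0+\pi C$, where $v_0$ depends only on the head actions.

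With probability $1-\pi$, the game ends at the head with reward $v_0/(1-\pi)$. Otherwise it moves to a uniformly random clock $i$, where the reward is $m/R$ times the $i$-th summand in the definition of $C$. All rewards lie in $[-2,2]$, and the game can be written down in time $\mathrm{poly}(n,|\Sigma|)$.

**The intended policies.** For $0\le t\le T$, the policy $z_t$ plays in module $(j,q)$
$$\tau=t\bmod q,\qquad a=S_j(t),\qquad x_i=t\bmod\ell_{j,i},\qquad(b,b')=(c_{t-1},c_{t-D}),$$
except that $z_0$ has $(b,b')=(\#,\#)$. Thus $z_t$ has content $c_t$ in every module. We also write $z_t$ for its plan in a given module.

**Lemma 3.** *For $0\le s<t\le T$,*
$$u(z_t,z_s)\in\begin{cases}[0.99,\ 1.01],&t-s=1,\\ [-0.52\gamma,\ -0.48\gamma],&t-s=D,\\ [0.97\gamma,\ 1.03\gamma],&\text{otherwise.}\end{cases}$$

(Proof in Appendix A.3.)

## 5 EXP-Completeness of Double Oracle

Lemma 3 produces a rock–paper–scissors cycle: $z_t$ beats $z_{t-D+1}$, which beats $z_{t-D}$, which beats $z_t$. We show that every approximate restricted equilibrium concentrates on this cycle, however large the population is.

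Call a mixture $\mu$ on $\{z_0,\dots,z_t\}$ *safe at time $t$* if $u(z_s,\mu)\le\delta$ for all $s\le t$. Write $\mu(s)$ for the weight of $z_s$. Let $E_t=\{t\}$ for $t<D$, and $E_t=\{t,\,t-D,\,t-D+1\}$ for $t\ge D$.

**Lemma 4.** *If $\mu$ is safe at time $t\le T$, then*
$$\sum_{s\notin E_t}\mu(s)\le\frac{\gamma^2}{40}\qquad\text{and}\qquad\mu(t)\ge1-3\gamma.$$
*If $t\ge D$, then also $\mu(t-D+1)\ge0.4\gamma$.*

(Proof in Appendix B.1.)

A best response therefore meets both $c_t$ and $c_{t+1-D}$ with noticeable probability. The tags tell it which symbol belongs in which register.

**Lemma 5.** *Let $\mu$ be safe at time $t\le T$, and let the policy $x$ satisfy $u(x,\mu)\ge\max_{x'}u(x',\mu)-\delta$. If $t<T$, then $x=z_{t+1}$. If $t=T$, then $x$ plays $\mathsf{stop}_o$ at every head, where $o$ is the answer of $I$.*

(Proof in Appendix B.2.)

Together, the two lemmas determine every run.

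**Theorem 1.** *The game $\mathcal G(I)$ has a pure equilibrium. Every $\delta$-run from $x_0=y_0=z_0$ has the following properties.*

1. *For $t\le T$, we have $x_t=y_t=z_t$, and every pair of mixtures of these policies has gap at least $1$.*
2. *Each of $\mu_{T+1}$ and $\nu_{T+1}$ gives weight at least $1-2\delta$ to a policy that plays $\mathsf{stop}_o$ at every head, and $\mathrm{Gap}(\mu_{T+1},\nu_{T+1})\le8\delta$.*

*In an exact run, the weight in part 2 is $1$ and the gap is $0$.*

*Proof.* No policy earns more than $0$ against a policy that stops at every head. Any two such policies therefore form an equilibrium.

Suppose that $X_t=Y_t=\{z_0,\dots,z_t\}$ with $t\le T$. By symmetry, step 2 of Algorithm 1 requires
$$\max_{s\le t}u(z_s,\nu_t)+\max_{s\le t}u(z_s,\mu_t)\le\delta.$$
Both terms are nonnegative, because every mixture earns $0$ against itself. So $\mu_t$ and $\nu_t$ are safe, and Lemma 5 applies to both players. By induction, $x_t=y_t=z_t$ for $t\le T$, and $x_{T+1},y_{T+1}$ play $\mathsf{stop}_o$ at every head. Stopping everywhere earns at least $1/2$ against each $z_s$, which completes part 1.

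The policies $x_{T+1}$ and $y_{T+1}$ differ at most at clocks that they never reach. The restricted game at time $T+1$ is thus again symmetric, and the same argument gives $u(x_{T+1},\nu_{T+1})\le\delta$. Hence $\nu_{T+1}$ puts weight at most $2\delta$ on $z_0,\dots,z_T$, and no policy earns more than $4\delta$ against it. The same holds for $\mu_{T+1}$. In an exact run, this paragraph applies with $0$ in place of $\delta$. ∎

Fix a rational $\epsilon\in[0,1)$ and any rule for breaking ties that is computable in exponential time. The problem **DO-Output** takes a game, initial policies, a first-step state and an action. It asks whether the mixture returned for player 1 by exact DO plays that action at that state with probability greater than $1/2$. For extensive-form games, an information set replaces the state.

**Theorem 2.** *DO-Output is EXP-complete under polynomial-time many-one reductions, both for two-step games and for extensive-form games.*

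*Proof.* In both classes the normal form has exponential size and can be computed in exponential time. If both best responses already belong to the populations, the gap is $0$. Every iteration before the last therefore adds a policy. There are at most exponentially many iterations, each solving a linear program of at most exponential size. So the problem is in EXP.

For hardness, apply Lemma 1 and construct $\mathcal G(I)$. Start at $(z_0,z_0)$ and ask about $\mathsf{stop}_1$ at any head. By Theorem 1, DO returns at iteration $T+1$, and the answer is yes exactly when $o=1$. Unrolling the game gives the extensive-form case. ∎

By the time hierarchy theorem, there is a constant $c>0$ such that no deterministic algorithm solves DO-Output on games of size $L$ in time $O(2^{L^c})$. Moreover, an implementation that keeps only polynomially many bits of the population, and works in polynomial space, cannot always reproduce the output unless PSPACE = EXP.

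## 6 Smoothed Complexity of Double Oracle

Theorem 1 allows arbitrary errors of size $\delta$ in both oracles, including errors chosen to help the algorithm. It therefore also handles errors in the game itself. If $\tilde u$ is another zero-sum payoff function, then
$$\|\tilde u-u\|_\infty\le\delta/4\quad\Longrightarrow\quad\text{every }(\delta/2)\text{-run for }\tilde u\text{ is a }\delta\text{-run for }u.\tag{4}$$
Indeed, each condition in Algorithm 1 compares two payoffs, and each payoff moves by at most $\delta/4$. The perturbed game need not be symmetric.

**Theorem 3.** *From a delay instance $I$ one can construct in polynomial time a two-step game, with a pure equilibrium, that has the following property. Fix any $\sigma\in[0,1]$. Add independent $\mathcal N(0,\sigma^2)$ noise to each terminal reward, and draw $x_0,y_0$ uniformly at random. With probability at least $1-2/n$, every $(\delta/2)$-run in the perturbed game satisfies:*

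1. *the gap is at least $0.99$ at every iteration $t\le T$;*
2. *at iteration $T+1$, the gap is at most $0.01$, and both mixtures give weight at least $0.99$ to a policy that plays $\mathsf{stop}_o$ at every head.*

*The same holds for $\alpha$-DO with any $\alpha\le1/4$, and the game may instead be taken in extensive form.*

(Proof in Appendix C.1.)

The proof duplicates actions to handle the random start, and duplicates terminal states to average out noise of constant variance. By (4), the second step is unnecessary when each reward is perturbed by at most $\delta/4$.

**Corollary 4.** *For every $n\ge10$, there is a fully observable two-step game of size $\mathrm{poly}(n)$, with a pure equilibrium, on which DO and $\alpha$-DO ($\alpha\le1/4$) need more than $2^n$ iterations to reach any gap below $0.99$. This holds for all tie-breaking rules, with probability at least $1-2/n$ over the initial policies and noise of Theorem 3. The same is true for an extensive-form game.*

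*Proof.* Take $D=2^n-1$, $\Sigma=\{\sqcup,\#,\mathsf{run},\mathsf{halt}\}$, $\Sigma_0=\emptyset$ and $\Sigma_1=\{\mathsf{halt}\}$. Let $F(\sqcup,\sqcup)=F(\mathsf{run},\sqcup)=\mathsf{run}$ and $F(\mathsf{run},\mathsf{run})=\mathsf{halt}$, and let all other values be $\sqcup$. Then $c_1=\dots=c_D=\mathsf{run}$ and $T=D+1=2^n$. Apply Theorem 3. ∎

The case $\sigma=0$ answers the two questions of Zhang and Sandholm (2024) recalled in Section 1.

**Remark 1.** Suppose the restricted game is solved with entropy regularisation at temperature $\eta$. Its regularised saddle point has restricted gap at most $2\eta\ln(t+1)$. This is at most $2\eta(n+1)$ for $t\le T+1$. Theorem 3 therefore covers every temperature up to the inverse-polynomial value $\delta/(4n+4)$, even though the populations become exponentially large.

## 7 Conclusion

We have shown that double oracle can carry out any exponential-time computation while solving a two-step zero-sum game, with its population serving as memory. Its output is EXP-complete to predict, and its smoothed iteration complexity is exponential.

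Our results concern the standard algorithm, in which both players add a response at each iteration. The polynomials in the construction have large degree, so the iteration bound is $2^{L^{\Omega(1)}}$ in the game size $L$. We leave open whether it can be improved to $2^{\Omega(L)}$ under noise, and whether the oracle tolerance can be made constant.

## Appendix A: Encoding a Computation in a Two-Step Game

### A.1 Proof of Lemma 1

Take a one-tape Turing machine that decides the language, never moves left of its starting cell, and halts on input $w$ within $H=2^{\mathrm{poly}(|w|)}$ steps. Place the input and the head starting at cell 2. Let $L=|w|+2$ and $P=H+L+3$. The cells outside $\{2,\dots,P-1\}$ are always blank and never hold the head.

Describe a cell by a symbol of a fixed alphabet $\Gamma$ that records the tape symbol and, if the head is present, the machine state. Let $\square$ denote a blank cell without the head. One machine step is given by a local rule $f:\Gamma^3\to\Gamma$ with $f(\square,\square,\square)=\square$. Halting configurations are left unchanged.

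Set $e_t=\square$ for $t\le0$. Let $e_1,\dots,e_L$ be the first $L$ cells of the initial configuration, and put
$$e_t=f(e_{t-P-1},e_{t-P},e_{t-P+1})\qquad(t>L).$$
We claim that $e_{kP+i}$ is cell $i$ after $k$ steps, for $k\ge0$ and $i\in[P]$. For $k=0$ and $i>L$, all three arguments have index at most 1 and are blank. For $k\ge1$, induct on $kP+i$. The arguments are the three neighbouring cells of the previous configuration, except when $i=1$ or $i=P$. In those cases the argument that wraps around is a blank boundary cell or has index $0$, so it agrees with the true neighbour. This proves the claim.

Now let $D=P-1$ and
$$c_t=\big(\min\{\max\{t,0\},L\},\ e_t,\ e_{t-D},\ e_{t-D-1}\big).$$
For $t\le0$ this equals $\sqcup:=(0,\square,\square,\square)$. For $t\ge1$, the symbol $c_{t-1}$ supplies $e_{t-D-1}$ and $e_{t-D-2}$. It also tells whether $t\le L$, and gives $t$ in that case. The symbol $c_{t-D}$ supplies $e_{t-D}$. Hence $c_t=F(c_{t-1},c_{t-D})$ for a table $F$ computable in polynomial time, over an alphabet of size $O(L)$.

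Add the symbol $\#$, and let $F$ return $\sqcup$ whenever an argument is $\#$. Let $\Sigma_1$ and $\Sigma_0$ consist of the symbols whose second component carries the accepting and the rejecting state, respectively. Then $T\le(H+1)P$, and the answer is the machine's output. Take the least $n\ge10$ with $2^n\ge(H+1)P$. ∎

### A.2 Proof of Lemma 2

Let $\mathrm{clip}(z)=\max\{-1,\min\{1,z\}\}$ and $\psi(z)=\mathrm{clip}(z)-\mathrm{clip}(z/2)$. The function $\psi$ is odd, $\frac12$-Lipschitz, bounded by $\frac12$ in absolute value, and zero outside $(-2,2)$. For an integer $1\le d\le2^n$, telescoping gives
$$\sum_{k=0}^{m-1}\psi(d/2^k)=1-d/2^m\in[1-2^{-n},\,1].\tag{5}$$
For $r\ge5$, put $\psi_r(z)=\sum_{h\in\mathbb Z}\psi(z-hr)$. The summands have disjoint supports. So $\psi_r$ is $r$-periodic, odd, $\frac12$-Lipschitz and bounded by $\frac12$ in absolute value.

*Construction.* Let $\mathcal R$ consist of the first $1000n^2$ primes that are at least 5. Put
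$$J=\{0,\dots,m-1\}\times\mathcal R,\qquad B=100m^2,\qquad R=mB\max\mathcal R.$$
Let $p_1,\dots,p_m$ be the first $m$ primes, with product $M\ge2^m$. Fix $j=(k,r)$. The numbers $M/p_i$ have greatest common divisor 1, so the extended Euclidean algorithm finds integers $h_i$ with
$$\sum_{i=1}^m\frac{h_i}{p_i}=\frac{\lfloor M/2^k\rfloor}{M}.$$
Define
$$\ell_{j,i}=rp_i,\qquad\varphi_{j,i}(t)=1+\Big\lfloor B\,\frac{h_it\bmod rp_i}{p_i}\Big\rfloor,\qquad K_j(a,a')=m\,\psi_r\Big(\frac{a-a'}B\Big).$$
Then $\varphi_{j,i}$ takes values in $[rB]\subseteq[R/m]$, and $K_j$ is antisymmetric with $|K_j|\le n$. All tables are computable in time $\mathrm{poly}(n)$.

*Rounding error.* Modulo $r$, the sum $\sum_i(h_it\bmod rp_i)/p_i$ equals $t\lfloor M/2^k\rfloor/M$. Hence, for $0\le t\le2^n$,
$$\frac{S_j(t)-m}B\equiv\frac t{2^k}-\xi_t\pmod r,\qquad0\le\xi_t\le\frac mB+2^{-n}.$$
Let $d=t-s$. The Lipschitz bound gives
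$$\big|K_j(S_j(t),S_j(s))-m\psi_r(d/2^k)\big|\le\frac m2\Big(\frac mB+2^{-n}\Big)=0.005+n2^{-n}.\tag{6}$$

*Fingerprinting error.* Fix $k$. If $\psi_r(d/2^k)\ne\psi(d/2^k)$, then $r$ divides a positive integer at distance less than 2 from $d/2^k$. There are at most four such integers. Each is below $2^{n+1}$, so it has at most $n$ prime factors. Thus at most $4n$ primes $r$ contribute an error, each of size at most $\frac12$. It follows that
$$\Big|\frac1{|J|}\sum_{(k,r)\in J}m\psi_r(d/2^k)-\sum_{k=0}^{m-1}\psi(d/2^k)\Big|\le m\cdot\frac{4n}{1000n^2}\cdot\frac12=0.004.\tag{7}$$
By (5)–(7), the average in the lemma differs from 1 by at most $0.009+(n+1)2^{-n}$. This is below $0.02$ for $n\ge10$. ∎

### A.3 Proof of Lemma 3

Let $d=t-s$. By Lemma 2, the last term of (2) averages to a number in $[0.98\gamma,1.02\gamma]$.

If $d=1$, then every module has $\Delta=1$, $C(z_t,z_s)=S_j(t)/R$ and $b(z_t)=c(z_s)$. So in every module
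$$v(z_t,z_{t-1})\in\big[1-\lambda\gamma/5-n\gamma,\ 1+\lambda/2+n\gamma\big]\subseteq[0.99,1.01].\tag{8}$$

If $d=D$, then every module has $\Delta=D$ and $b'(z_t)=c(z_s)$. The terms involving $A$ contribute exactly $-\frac32\gamma$, which gives the stated interval.

Otherwise, the terms involving $A$ vanish unless $q$ divides one of $d-1$, $d+1$, $d-D$ and $d+D$. These are nonzero integers of absolute value at most $2^{n+1}$. Together they have at most $4(n+1)\le5n$ prime factors. By (3), the average contribution of these terms has absolute value at most $1.01\cdot5n/Q\le\gamma/100$. ∎

## Appendix B: EXP-Completeness of Double Oracle

We use throughout that $\gamma\le1/20000$ and $\delta\le\gamma^3/100$.

### B.1 Proof of Lemma 4

If $t<D$, Lemma 3 gives $\delta\ge u(z_t,\mu)\ge0.97\gamma\,(1-\mu(t))$. Thus $1-\mu(t)\le\gamma^2/40$, and both claims follow.

Let $t\ge D$ and write $k=t-D$. Since $D\ge3$, Lemma 3 gives
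$$h:=u(z_{k+1},z_k)\in[0.99,1.01],$$
$$\theta:=u(z_t,z_{k+1})\in[0.97\gamma,1.03\gamma],\qquad\beta:=u(z_k,z_t)\in[0.48\gamma,0.52\gamma].$$
Consider the mixture
$$w=\frac{h\,z_t+\theta\,z_k+\beta\,z_{k+1}}{h+\theta+\beta}.$$
Direct substitution shows that $u(z_s,w)=0$ for each $s\in E_t=\{t,k,k+1\}$.

For any other $s\le t$, Lemma 3 gives three bounds. We have $u(z_s,z_t)\le-0.97\gamma$ because $s\ne k$. We have $u(z_s,z_k)\le1.03\gamma$ because $s\ne k+1$. Finally, $u(z_s,z_{k+1})\le1.01$. Therefore
$$(h+\theta+\beta)\,u(z_s,w)\le-0.99\cdot0.97\gamma+(1.03\gamma)^2+0.52\cdot1.01\gamma\le-0.43\gamma.$$
As $h+\theta+\beta\le1.02$, we obtain $u(w,z_s)\ge0.4\gamma$.

Let $\omega=\sum_{s\notin E_t}\mu(s)$. Safety gives $\delta\ge u(w,\mu)\ge0.4\gamma\omega$, so $\omega\le\gamma^2/40$.

Next apply safety to $z_{k+1}$, $z_t$ and $z_k$. Policies outside $E_t$ contribute at least $-1.01\omega$ to each payoff, and $\delta+1.01\omega\le0.03\gamma^2$. Hence
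$$h\mu(k)-\theta\mu(t)\le0.03\gamma^2,$$
$$\theta\mu(k+1)-\beta\mu(k)\le0.03\gamma^2,$$
$$\beta\mu(t)-h\mu(k+1)\le0.03\gamma^2.$$
The first inequality gives $\mu(k)\le1.1\gamma$. The second then gives $\mu(k+1)\le\gamma$. Thus $\mu(t)\ge1-2.1\gamma-\omega\ge1-3\gamma$. The third now yields
$$\mu(k+1)\ge\frac{0.48\gamma(1-3\gamma)-0.03\gamma^2}{1.01}\ge0.4\gamma.\qquad∎$$

### B.2 Proof of Lemma 5

First let $t<T$. We show that in every module, every plan $x\ne z_{t+1}$ satisfies
$$v(z_{t+1},\mu)-v(x,\mu)\ge\frac{\lambda\gamma}{10}.\tag{9}$$
This suffices. A policy other than $z_{t+1}$ then gains in no module and loses at least $\lambda\gamma/(10g)>\delta$ overall.

*Case 1: $x$ stops, or differs from $z_{t+1}$ in a component other than $b'$.* We claim that
$$v(z_{t+1},z_t)-v(x,z_t)\ge79\gamma.\tag{10}$$
If $x$ stops, then $v(x,z_t)=1/2$, because $c_t$ is not a halting symbol. If $x$ has the wrong tag, then $v(x,z_t)\le0.02+n\gamma$ by (3). In both situations, (10) follows from (8).

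Suppose that $x$ has the correct tag. Write $a=a(x)$, $S=S_j(t+1)$ and $S'=R\,C(x,z_t)$. The first two terms inside the parentheses in $A(x,z_t)$ sum to $(aS'-a^2/2)/R^2$. If all clocks are correct, then $S'=S$ and
$$aS'-\frac{a^2}2=\frac{S^2}2-\frac{(a-S)^2}2.$$
If some clock is wrong, then $S'\le S-1$, because every $\varphi_{j,i}$ is at least 1. In that case
$$aS'-\frac{a^2}2\le\frac{S^2}2-a\le\frac{S^2}2-1.$$
So $z_{t+1}$ maximises these terms, and a wrong report or clock costs at least $\lambda/(2R^2)=10n\gamma$. A wrong register $b$ costs $\lambda\ge10n\gamma$.

In return, $x$ can gain at most $\lambda\gamma/5$ from the register $b'$, and at most $2n\gamma$ from $K_j$. Its net loss is at least $8n\gamma-\lambda\gamma/5\ge79\gamma$. This proves (10).

Since $|v|\le2$ and $\mu(t)\ge1-3\gamma$, the left side of (9) is at least $79\gamma(1-3\gamma)-12\gamma\ge60\gamma$.

*Case 2: $x$ differs from $z_{t+1}$ only in $b'$.* Let $d_s=v(z_{t+1},z_s)-v(x,z_s)$. The terms involving $K_j$ cancel. By Lemma 4, the indices outside $E_t$ contribute at least $-4\gamma^2/40=-\gamma^2/10$ to $\sum_s\mu(s)d_s$.

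For $s\in E_t$, the tag of either plan exceeds that of $z_s$ by $1$, $D$ or $D+1$. By (1), $A(z_s,x)=A(z_s,z_{t+1})=0$. The change in the content of $x$ therefore has no effect on these $d_s$.

If $t<D$, then $b'(z_{t+1})=c_{t+1-D}=\sqcup$, so $d_t=\lambda\gamma/5$. The left side of (9) is at least
$$(1-3\gamma)\frac{\lambda\gamma}5-\frac{\gamma^2}{10}\ge\frac{\lambda\gamma}{10}.$$
If $t\ge D$, then $d_t\ge-\lambda\gamma/5$, and $d_{t-D}=0$ by (1). Also $d_{t-D+1}=\lambda$, because $z_{t+1}$ copies the content of $z_{t-D+1}$ correctly and $x$ does not. By Lemma 4, the left side of (9) is at least
$$0.4\lambda\gamma-\frac{\lambda\gamma}5-\frac{\gamma^2}{10}\ge\frac{\lambda\gamma}{10}.$$
This completes the proof of (9).

Now let $t=T$. Against $z_T$, the action $\mathsf{stop}_o$ earns $2$. The other stopping action earns $1/2$, and every working plan earns at most $1.1$ by (3). Against $\mu$, the advantage of $\mathsf{stop}_o$ in each module is therefore at least $0.9(1-3\gamma)-12\gamma>0.8$. Since $0.8/g>\delta$, the policy $x$ plays $\mathsf{stop}_o$ at every head. ∎

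## Appendix C: Smoothed Complexity of Double Oracle

### C.1 Proof of Theorem 3

Let $\mathcal G(I)$ have $V$ nonterminal states, each with at most $W$ actions per player. At every such state, add copies of the action of $z_0$ until there are exactly $2nVW$ actions. By a union bound over both players and all states, both initial policies are duplicates of $z_0$ with probability at least
$$1-2V\cdot\frac W{2nVW}=1-\frac1n.$$

For the extensive-form version, unroll the game at this point. Let $Z$ be the number of terminal states. Replace each terminal state by $k$ equally likely copies with the same reward, where
$$k=\big\lceil32\,\delta^{-2}\ln(2nZ)\big\rceil.$$
The game still has polynomial size and a pure equilibrium. Up to duplicates, its payoff function is $u$.

The average noise over the copies of one terminal state is a centred Gaussian with variance at most $1/k$. Its absolute value exceeds $\delta/4$ with probability at most $2e^{-k\delta^2/32}\le1/(nZ)$. So with probability at least $1-1/n$, all these averages are at most $\delta/4$ in absolute value. For every pair of policies, $\tilde u-u$ is a convex combination of the averages. Hence $\|\tilde u-u\|_\infty\le\delta/4$.

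Suppose that both events occur. By (4), after identifying duplicates, every $(\delta/2)$-run for $\tilde u$ is a $\delta$-run in $\mathcal G(I)$ from $(z_0,z_0)$. Gaps under $u$ and $\tilde u$ differ by at most $\delta/2$. Theorem 1 gives both conclusions.

Finally, consider $\alpha$-DO, and suppose that all responses before iteration $t\le T$ were admitted. As in the proof of Theorem 1, $\nu_t$ is safe, so $u(\mu_t,\nu_t)\le\delta$. Also $u(x_{t+1},\nu_t)\ge1/2-\delta$, because stopping everywhere earns at least $1/2$. The improvement of player 1 in the perturbed game is thus at least $1/2-2\delta-\delta/2>1/4$. The same holds for player 2. By induction, every response through iteration $T$ is admitted, and the conclusions hold for $\alpha$-DO as well. ∎
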